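# Mutual information, affinities and cumulative risk: a short proof of the Haussler–Opper bounds

Claude

*Autonomous unpublished manuscript*

Let a parameter be drawn from a prior, and let $n$ independent observations be drawn from the distribution it indexes. Haussler and Opper bounded the mutual information between parameter and sample, above and below, by Laplace transforms of pairwise divergences. They also showed that these transforms bound the cumulative relative entropy risk of the Bayes strategy at most parameter values.

We prove their theorem, with the same hypotheses and constants, from two one-line inequalities and no lemmas. The proof gives a stronger lower bound, valid for every strategy and with relative entropy replaced by the Rényi divergence of order $1/2$. For the lower bound on mutual information alone, we show that the difference between the two sides is itself a relative entropy.

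*AMS subject classifications.* Primary 62B10; secondary 62C10, 94A17.

*Key words and phrases.* Mutual information, Bayes risk, Rényi divergence, Selberg's inequality, posterior sampling.

## 1. Introduction

A statistician who predicts a sequence of observations under logarithmic loss pays a price for not knowing their distribution. For the Bayes strategy, this price is the relative entropy from the true law of the sample to a mixture, and its prior average is a mutual information. Both are hard to compute, because a mixture stands inside a logarithm. The main theorem of Haussler and Opper ([5], Theorem 2) bounds both using only divergences between pairs of distributions for a single observation. Their characterization of minimax risk by metric entropy rests on it.

Here we give a simpler proof. The known argument splits the logarithm into pieces and estimates the pieces with three lemmas. We exponentiate first. The upper bound then takes one scalar application of Jensen's inequality, and the lower bound takes another, followed by Cauchy–Schwarz. The average and the high-probability statements are read off from the same two estimates.

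Section 2 fixes notation, and Section 3 defines the risks and reviews earlier proofs. Section 4.1 contains the theorem and its complete proof. Section 4.2, which that proof does not need, turns the lower bound into an identity. An example follows in Section 5, and Section 6 compares the arguments.

## 2. Notation and assumptions

The setting is that of [5]. The observations take values in a complete separable metric space $Y$, and $\mu$ is a prior probability on $\Theta$. The families $\{P_\theta\}$ and $\{Q_\theta\}$ of distributions on $Y$ depend measurably on $\theta$. All distributions on $Y$ are dominated by a $\sigma$-finite measure $\nu$.

Fix $n\ge1$. Let $p_\theta$ and $q_\theta$ be jointly measurable densities of $P_\theta^n$ and $Q_\theta^n$. The mixture $M_{n,\mu}=\int_\Theta d\mu(\theta)\,P_\theta^n$ has density
$$m=\int_\Theta d\mu(\theta)\,p_\theta .$$
The set $X=\{0<m<\infty\}$ has probability one under $M_{n,\mu}$, and hence under $P_\theta^n$ for $\mu$-almost every $\theta$. We discard the remaining $\theta$. Unmarked integrals are over $X$ with respect to $\nu^n$, so that $\int p_\theta=\int m=1$ and $\int q_\theta\le1$.

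For distributions with densities $p$ and $q$, the relative entropy and the Rényi divergence of order $0<\alpha<1$ are
$$D_{KL}(p\|q)=I_1(p\|q)=E_p\log\frac pq,\qquad I_\alpha(p\|q)=\frac1{\alpha-1}\log E_p\Big(\frac qp\Big)^{1-\alpha}.$$
Both lie in $[0,\infty]$. We write distributions and densities interchangeably in these expressions. The negative part of $\log(p/q)$ is at most $q/p$ and so is $p$-integrable. Sums of such logarithms can therefore be integrated term by term. As usual, $\infty\cdot0=0$.

## 3. Statement of the problem: the risk of a sequential prediction strategy

A strategy $\hat P$ assigns to each past $y^{t-1}$ a distribution $\hat P_t$ for the next observation. The product of these conditional densities is a joint density $r$ on $Y^n$. Since the logarithm of the product is a sum, the cumulative risk at $\theta$ is
$$R_{n,\hat P}(\theta)=\sum_{t=1}^nE_\theta\, D_{KL}(P_\theta\|\hat P_t)=D_{KL}(p_\theta\|r).$$
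The Bayes risk $R^{\rm Bayes}_{n,\mu}$ is the infimum over strategies of the $\mu$-average of this quantity. Writing $p_\theta/r=(p_\theta/m)(m/r)$ gives
$$\int_\Theta d\mu(\theta)\,D_{KL}(p_\theta\|r)=\int_\Theta d\mu(\theta)\,D_{KL}(p_\theta\|m)+D_{KL}(m\|r).$$
Thus the Bayes strategy is $r=m$. Denoting its risk at $\theta$ by $R(\theta)$, we have
$$R(\theta)=D_{KL}(P_\theta^n\|M_{n,\mu}),\qquad R^{\rm Bayes}_{n,\mu}=\int_\Theta R\,d\mu=I(\Theta^*;Y^n),\tag{1}$$
where $\Theta^*$ has law $\mu$. The problem is to bound $R$ and its mean.

Haussler and Opper [5] use three lemmas for this. The first moves an expectation inside the functional $u\mapsto\log\int e^u$, whose convexity they derive from Hölder's inequality. The second, which they credit to Feder, controls the logarithm of a function of mean one, both on average and in probability. The third compares mutual information with an auxiliary quantity $I^{(\lambda)}$. They trace the upper bound on the mean, for $Q_\theta=P_\theta$, to Barron [1].

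The shortest later treatment that we know is that of Kolchinsky and Tracey ([6], Section III). It covers the mean only, for finite mixtures with $Q_\theta=P_\theta$. It quotes the inequality of the first lemma for the upper bound, and splits the logarithm as in [5] for the lower bound. Ding and Ashok [3] use the same splitting. Chen, Guntuboyina and Zhang [2] extend the upper bound to power divergences, and Mourtada [9] discusses the role of the lower bound in universal coding.

## 4. Bounds on the Bayes risk and on the risk at individual parameters

For $0<\alpha<1$, define $L,U\colon\Theta\to[0,\infty]$ by
$$L(\theta)=-\log\int_\Theta d\mu(\tau)\exp\big[-n(1-\alpha)I_\alpha(P_\theta\|P_\tau)\big],$$
$$U(\theta)=-\log\int_\Theta d\mu(\tau)\exp\big[-nI_1(P_\theta\|Q_\tau)\big].$$

### 4.1. The main bounds

**Theorem 1** (Haussler and Opper [5], Theorem 2). *For every prior $\mu$, family $\{Q_\theta\}$, $0<\alpha<1$ and $n\ge1$, the following hold.*

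1. $\displaystyle\int_\Theta L\,d\mu\ \le\ R^{\rm Bayes}_{n,\mu}=I(\Theta^*;Y^n)\ \le\ \int_\Theta U\,d\mu.$

2. *For each $\gamma>0$, on a set of $\theta$ of prior probability at least $1-2e^{-\gamma}$,*
$$L(\theta)-\gamma\ \le\ R(\theta)=D_{KL}(P_\theta^n\|M_{n,\mu})\ \le\ U(\theta)+\gamma .$$

**Proof.** The equalities are (1). Put $g=\int_\Theta d\mu(\tau)\,p_\tau^{1-\alpha}$, so that $0<g\le1+m<\infty$ on $X$. Since the divergences are additive over products, the definitions say that
$$e^{-U(\theta)}=\int_\Theta d\mu(\tau)\,e^{-D_{KL}(p_\theta\|q_\tau)},\qquad e^{-L(\theta)}=\int p_\theta^\alpha\, g>0.\tag{2}$$

*Upper bound.* If $D_{KL}(p_\theta\|q_\tau)<\infty$, Jensen's inequality gives
$$e^{R(\theta)}e^{-D_{KL}(p_\theta\|q_\tau)}=\exp\int p_\theta\log\frac{q_\tau}m\ \le\ \int\frac{p_\theta}{m}\,q_\tau .\tag{3}$$
Otherwise the leftmost term is zero and the bound still holds. Integrate over $\tau$ and $\theta$. Since $p_\theta/m$ has prior mean one, we get $\int_\Theta e^{R}e^{-U}d\mu\le1$.

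*Lower bound.* Jensen's inequality gives $e^{-R(\theta)/2}=\exp\int p_\theta\log\sqrt{m/p_\theta}\le\int\sqrt{p_\theta m}$. Hence, by Cauchy–Schwarz,
$$e^{-R(\theta)}\ \le\ \Big(\int\sqrt{p_\theta m}\Big)^2\ \le\ \Big(\int p_\theta^\alpha\, g\Big)\Big(\int\frac{p_\theta^{1-\alpha}}g\,m\Big).\tag{4}$$
Divide by the first factor on the right, which is $e^{-L(\theta)}$, and integrate over $\theta$. Since $p_\theta^{1-\alpha}/g$ has prior mean one, we get $\int_\Theta e^{L}e^{-R}d\mu\le1$.

Now let $(F,G)$ be either $(R,U)$ or $(L,R)$. We have shown that $Z=e^Fe^{-G}$ has prior mean at most one. From $1+x\le e^x$ we have $F+1\le G+Z$, and this remains true when $F$ or $G$ is infinite. Integrating proves part 1. If $F>G+\gamma$, then $Z>e^\gamma$, which has probability at most $e^{-\gamma}$ by Markov's inequality. Adding the two exceptional probabilities proves part 2. $\square$

We add two comments. First, if $Q_\theta=P_\theta$, integrating (3) over $\tau$ alone gives $R\le U$. This recovers the observation in [5] that the upper bound then holds with $\gamma=0$.

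Second, the Cauchy–Schwarz step in (4) works with any probability density in place of $m$. Thus every strategy $\hat P$ satisfies
$$\int_\Theta d\mu(\theta)\exp\big[L(\theta)-I_{1/2}(P_\theta^n\|\hat P)\big]\le1.\tag{5}$$
Both lower bounds therefore hold for every strategy, even when its risk $D_{KL}(P_\theta^n\|\hat P)$ is replaced by the smaller quantity $I_{1/2}(P_\theta^n\|\hat P)$. For $\alpha=1/2$, (5) is an integral form of Selberg's extension of Bessel's inequality (see [8], Chapter 1),
$$\sum_i\frac{|\langle f,h_i\rangle|^2}{\sum_j|\langle h_i,h_j\rangle|}\le\|f\|^2,$$
applied to square roots of densities. Geometrically, the lower bound says that one unit vector cannot be close to many nearly orthogonal ones.

Several ingredients of the proof come from earlier work. The function $g$ and its normalization occur in the proof of Lemma 3 of [5]. That paper also uses the ratio of the $Q$-mixture to $m$, and Markov's inequality. Step (3) adapts a classical way to prove that the geometric mean is superadditive: divide by the sum and compare geometric with arithmetic means term by term (see [4] for these inequalities). Deriving mean and tail bounds from one exponential moment is also familiar, for example from Zhang [11].

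### 4.2. The lower bound as an identity

One can also do without $g$ and without Cauchy–Schwarz. Draw $\theta$ from the prior, $y^n$ from $P_\theta^n$, and then $\tau$ from the posterior given $y^n$. Let $T$ be the density of this triple with respect to $\mu\times\mu\times\nu^n$, and let $S$ be the normalized integrand of the Laplace transform:
$$T=\frac{p_\theta\,p_\tau}{m},\qquad S=e^{L(\theta)}\,p_\theta^\alpha\,p_\tau^{1-\alpha}.$$
By the definition of $L$, the function $S$ is also a probability density.

**Theorem 2.** *For every $0<\alpha<1$,*
$$I(\Theta^*;Y^n)=\int_\Theta L\,d\mu+D_{KL}(T\|S).$$

**Proof.** Where $T>0$,
$$(1-\alpha)\log\frac{p_\theta}m+\alpha\log\frac{p_\tau}m=L(\theta)+\log\frac TS .$$
Take expectations under $T$, noting that each term has an integrable negative part. Since $T$ is symmetric in $\theta$ and $\tau$, both logarithms on the left have mean $I(\Theta^*;Y^n)$. $\square$

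Thus the lower bound of part 1 follows from $D_{KL}(T\|S)\ge0$ alone. The symmetry between the true parameter and a posterior draw is known in statistical physics as the Nishimori identity (see [10]). We have not seen it applied to this bound.

The lower bound of part 2 follows as well, by conditioning the prior on the exceptional set, a device of Merhav and Feder [7]. Let $B=\{R<L-\gamma,\ R\le k\}$ have prior probability $b>0$, and let $\pi=\mu(\cdot\mid B)$. Since $\pi\le\mu/b$, the function $L$ formed with $\pi$ in place of $\mu$ is at least $L+\log b$. The definition of Bayes risk and Theorem 2 for $\pi$ give
$$\int_\Theta R\,d\pi\ \ge\ R^{\rm Bayes}_{n,\pi}\ \ge\ \int_\Theta L\,d\pi+\log b\ \ge\ \int_\Theta R\,d\pi+\gamma+\log b .$$
As $\int_\Theta R\,d\pi\le k$, we conclude that $b\le e^{-\gamma}$. Letting $k\to\infty$ gives $\mu(R<L-\gamma)\le e^{-\gamma}$.

## 5. An example

No proof can reduce the constant 2 in part 2 of Theorem 1. Take $n=1$, $Y=\{0,\dots,N\}$ and $\Theta=Y\cup\{*\}$. Let $P_j$ be the point mass at $j$, let $P_*$ be uniform on $\{1,\dots,N\}$, and let every $Q_\theta$ equal $P_0$. Give prior mass $b<1/(1+e^\gamma)$ to each of $0$ and $*$, and spread the rest evenly over the other parameters. Then
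$$R(0)-U(0)=\log\frac1b,\qquad L(*)-R(*)=\log\frac{1-b}{b+(1-2b)N^{-\alpha}}.$$
Both exceed $\gamma$ when $N$ is large. The exceptional set can therefore have probability arbitrarily close to $2/(1+e^\gamma)$, which is asymptotic to $2e^{-\gamma}$ as $\gamma\to\infty$.

## 6. Discussion and further work

The proof in [5] is already elementary, but most of its steps turn out to be avoidable. Its upper bound uses Hölder's inequality, Jensen's inequality for a functional, and a separate passage from the $Q$-mixture to the $P$-mixture. The single scalar inequality (3) replaces all three. Its lower bound introduces $I^{(\lambda)}$ and estimates two logarithmic terms separately. Inequality (4) replaces this and yields the stronger conclusion (5). Parts 1 and 2 no longer need separate derivations. For the mean alone, Theorem 2 replaces the auxiliary mixture and the two applications of Jensen's inequality in [5] and [6] by the nonnegativity of one relative entropy.

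The later results of [5], including the metric entropy bounds, use Lemmas 1–3 of that paper only through the theorem proved here and its case $Q_\theta=P_\theta$. Those three lemmas can therefore be omitted.

Independence entered our bounds only through (2). They hold for dependent observations if $L$ and $U$ are defined by (2), and the remaining task in such models is to estimate the divergences between the joint laws.
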